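\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\lpmln}{\mathrm{LP}^{\mathrm{MLN}}}
\newcommand{\sm}{\mathrm{SM}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\at}[1]{\mbox{\textit{#1}}}
\newcommand{\no}{\mbox{\textit{not}}\ }
\newcommand{\ar}{\leftarrow}
\newcommand{\is}{\!=\!}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\AV}{\mathit{AV}}
\newcommand{\DV}{\mathit{DV}}

\title{$\lpmln$ and P-log:\\ A Short Proof of the Lee--Yang Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\lpmln$ and P-log are two ways of putting probabilities on the stable models
of a logic program. Lee and Yang gave a translation from P-log into $\lpmln$
and proved that it preserves the probability distribution of every finite,
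consistent program that meets the two standard uniqueness conditions of P-log.
This paper gives a short proof of their theorem, with the same translation,
semantics and hypotheses. We read the translation as a list of nonrecursive
definitions and a list of nonnegative factors. The correspondence between
models and the equality of their probabilities then follow from a single
limit. The proof starts from the definition of a stable model and uses neither
the splitting theorem nor completion.
\end{abstract}

\section{Introduction}

$\lpmln$ \citep{lw16} attaches weights to the rules of an answer set program
and derives the probability of a stable model from the rules that the model
satisfies. P-log \citep{bgr09} instead describes random experiments. Some
outcomes have stated probabilities, and the others share what is left. Both
the amount left and the number of outcomes that share it can vary from one
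possible world to another.

\citet{lw16} embedded a fragment of P-log in $\lpmln$, and \citet{bg16}
translated a subset of $\lpmln$ into P-log. \citet{ly17} then handled P-log
with varying default probabilities. Their main theorem (their Theorem~3)
applies to finite, consistent programs with unique random selection rules and
unique probability assignments. It matches the possible worlds of nonzero
probability with the probabilistic stable models of the translation, and says
that the probabilities agree.

The only complete proof known to us is in the appendix of their paper. It
specifies the correspondence by eight clauses, separates the auxiliary rules
by the splitting theorem \citep{fllp09}, and forms their completion. It then
derives ten families of formulas from the eight clauses. For the converse it
splits the program again and derives the eight clauses from the formulas. The
weights are computed in a further part, and the infinite weight is removed by
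a proposition of \citet{lw16}.

Neither of the two verifications is needed. The auxiliary atoms can be added
one at a time, and each addition extends every stable model in exactly one way.
So the correspondence is a bijection by construction. The auxiliary hard
constraints can be read as factors equal to zero, so the bijection can be kept
on \emph{all} possible worlds, including those of probability zero. It remains
to multiply at most two factors for each attribute and to take one limit.

The two lemmas behind this argument rest on known ideas. Lemma~\ref{lem:def}
is the one-atom case of the lemma on explicit definitions of \citet{fl05} and
\citet[Proposition~8]{f11}. Lemma~\ref{lem:fac} is a variant of Proposition~2
of \citet{lw16}, combined with the fact that constraints play no part in
generating stable models. That fact appears in \citet[Lemma~3]{ly17} and
\citet[Proposition~1]{plingo}, and the latter authors note that the P-log
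translation has only constraints as soft rules. The matching of factors with
P-log probabilities comes from Lee and Yang's design of the translation. Our
contribution is the reduction of their theorem to these two elementary lemmas.
We prove both, so the argument depends on no outside result.

For completeness we first treat Lee and Yang's other translation, from $\lpmln$
to weak constraints. Its original proof is already short, and we claim no new
idea there.

\section{Preliminaries}

\subsection{Review: $\lpmln$}

As in \citet{ly17}, the Herbrand universe is finite. We identify programs with
their ground versions, so all signatures and programs are finite and
propositional. An interpretation is a set of atoms. A rule $H\ar B$ is the
formula $B\to H$, and both $\no F$ and $\neg F$ stand for $F\to\bot$.

The \emph{reduct} $F^I$ results from $F$ by writing $\bot$ for each maximal
subformula that is false in $I$. An interpretation $I$ is a \emph{stable model}
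of a set $\Gamma$ of formulas if it is a minimal model of
$\Gamma^I=\{F^I\mid F\in\Gamma\}$ \citep{f11}. Since only false subformulas
are replaced, $I\models F^I$ iff $I\models F$.

We read aggregates as in \citet{f11}, as Lee and Yang do. A \#count or \#sum
expression abbreviates a formula in the atoms that it lists, and this formula
is true exactly when the count or sum has the stated value. Equal summands are
counted with multiplicity.

An $\lpmln$ program $L$ is a finite set of expressions $w:F$, where $F$ is a
formula and $w$ is either a real number (a \emph{soft} rule) or the symbol
$\alpha$ (a \emph{hard} rule). Let $L_I$ consist of the members of $L$ whose
formulas are true in $I$, and let $\overline{L_I}$ be the set of these
formulas. Put
$\sm[L]=\{I\mid I\text{ is a stable model of }\overline{L_I}\}$ and
\[
\wt_L(I)=
\begin{cases}
\exp\big(\sum_{w:F\,\in\,L_I}w\big)&\text{if }I\in\sm[L],\\
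0&\text{otherwise,}
\end{cases}
\qquad
P_L(I)=\lim_{\alpha\to\infty}\frac{\wt_L(I)}{\sum_J\wt_L(J)}.
\]
The denominator is positive because $\emptyset\in\sm[L]$. The
\emph{probabilistic stable models} of $L$ are the interpretations $I$ with
$P_L(I)>0$.

\subsection{Review: Weak Constraints}

A \emph{weak constraint} ${:\sim}\ F\ [w@l]$ charges the real number $w$ at
level $l$ to every interpretation that satisfies $F$. Adding weak constraints
to a program leaves its stable models unchanged. A stable model is
\emph{optimal} if its total charges, listed from the highest level down, are
lexicographically least among all stable models.

\section{Turning $\lpmln$ into Weak Constraints}

For each $w:F$ in $L$, Lee and Yang's program $\mathrm{lpmln2wc}(L)$ has the
formula $F\lor\neg F$ and one weak constraint. This is ${:\sim}\ F\ [-1@1]$
for a hard rule and ${:\sim}\ F\ [-w@0]$ for a soft rule.

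\begin{thm}[Theorem 1 of Lee and Yang]\label{thm:wc}
Let $L$ be a finite ground $\lpmln$ program. An interpretation maximizes $P_L$
iff it is an optimal stable model of $\mathrm{lpmln2wc}(L)$.
\end{thm}

The proof is in Appendix~\ref{app:wc}. The rest of the paper does not depend
on it.

\section{Turning P-log into $\lpmln$}

\subsection{Review: P-log}

We use Lee and Yang's formulation. In it, an attribute fixed by an action
contributes no probability, and default probabilities are truncated at zero.

\subsubsection*{Syntax}

We write $c$ for a ground attribute $c(\vec u)$. It has a finite set
$\at{Range}(c)$ of values, and $c\is v$ is an atom for each value $v$. A P-log
program $\Pi$ consists of
\begin{itemize}
\item normal rules over these atoms;
\item \emph{random selection rules}
$[r]\ \at{random}(c:\{x:g_r(x)\})\ar\at{Body}_r$, where $r$ is a unique name,
$g_r$ is Boolean, and $\at{Body}_r$ is a set of literals;
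\item \emph{pr-atoms} $\at{pr}_r(c\is v\mid C)=p$, where $r$ names a random
selection rule for $c$, $C$ is a set of literals, and $0\le p\le1$;
\item observations $\at{Obs}(c\is v)$ and $\at{Obs}(c\!\ne\!v)$, and actions
$\at{Do}(c\is v)$.
\end{itemize}

\subsubsection*{Semantics}

The \emph{possible worlds} of $\Pi$ are the stable models of a program
$\tau(\Pi)$, whose signature we call $\sigma$. This program contains the normal
rules, the observations and actions as facts, and
\begin{itemize}
\item $\bot\ar c\is v,\,c\is v'$ for any two distinct values of an
attribute $c$;
\item $\bigvee_{v}c\is v\ar\at{Body}_r,\,\no\at{Intervene}(c)$ for each random
selection rule $r$ for $c$, together with
$\bot\ar c\is v,\,\no g_r(v),\,\at{Body}_r,\,\no\at{Intervene}(c)$ for each
value $v$;
\item $\bot\ar\at{Obs}(c\is v),\,\no c\is v$ or
$\bot\ar\at{Obs}(c\!\ne\!v),\,c\is v$ for each observation, according to its
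form;
\item $c\is v\ar\at{Do}(c\is v)$ and $\at{Intervene}(c)\ar\at{Do}(c\is v)$ for
each action.
\end{itemize}
The proof uses only the first item: an attribute has at most one value in a
possible world.

Let $W$ be a possible world. An atom $c\is v$ is \emph{possible} in $W$
\emph{due to} a random selection rule $r$ for $c$ if
$W\models\at{Body}_r\land g_r(v)\land\neg\at{Intervene}(c)$. If in addition
$W\models C$, a pr-atom $\at{pr}_r(c\is v\mid C)=p$ is \emph{applied} in $W$.
Programs are required to meet two conditions in every possible world $W$.
\begin{itemize}
\item \textbf{Condition 1.} For each $c$, at most one random selection rule
for $c$ has its body true in $W$.
\item \textbf{Condition 2.} For each $r$ and $v$, at most one pr-atom
$\at{pr}_r(c\is v\mid C)=p$ has $W\models\at{Body}_r\land C$.
\end{itemize}

Thus at most one pr-atom for $c\is v$ is applied in $W$. Divide the values $v$
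for which $c\is v$ is possible into the set $\AV_W(c)$ of those with an applied
pr-atom and the set $\DV_W(c)$ of the others. Let $s_W(c)$ be the sum of the
numbers $p$ over the applied pr-atoms for $c$. Define
\[
P(W,c\is v)=
\begin{cases}
\text{the number $p$ of the applied pr-atom for $c\is v$}
   &\text{if }v\in\AV_W(c),\\[2pt]
\max\big(1-s_W(c),\,0\big)\big/\,|\DV_W(c)|&\text{if }v\in\DV_W(c).
\end{cases}
\]
Let $\hat\mu_\Pi(W)$ be the product of $P(W,c\is v)$ over the atoms $c\is v$
that are both true and possible in $W$, and let $Z=\sum_W\hat\mu_\Pi(W)$. The
program is \emph{consistent} if $Z>0$. In that case the probability of $W$ is
$\mu_\Pi(W)=\hat\mu_\Pi(W)/Z$.

\begin{example}\label{ex:route}
A commuter takes one of the routes $1,2,3$, and her habits depend on the
Boolean attribute $\at{Rain}$. We omit rule names and trivial conditions.
\[
\begin{array}{ll}
\at{random}(\at{Rain}).\qquad&\at{pr}(\at{Route}\is1)=1/2.\\
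\at{random}(\at{Route}).\qquad&
\at{pr}(\at{Route}\is2\mid\at{Rain}\is\mathbf t)=1/2.
\end{array}
\]
There are six possible worlds. The three dry ones have probabilities $1/4$,
$1/8$, $1/8$. The three rainy ones have probabilities $1/4$, $1/4$, $0$,
because nothing is left for route~3.
\end{example}

\subsection{The Translation}

A \emph{factor} is a pair $(a,f)$ consisting of an atom $a$ and a real number
$f\ge0$. It stands for the weighted constraint
\[
\ln f:\ \bot\ar\no a\quad\text{if }f>0,
\qquad\qquad
\alpha:\ \bot\ar a\quad\text{if }f=0.
\]
Given a set $\Gamma$ of formulas and a set $\cF$ of factors, let
$L(\Gamma,\cF)$ be the $\lpmln$ program made of the hard rules $\alpha:F$ for
$F\in\Gamma$ and the constraints for the members of $\cF$. In this notation,
Lee and Yang's translation is
\[
\mathrm{plog2lpmln}(\Pi)=L\big(\tau(\Pi)\cup\Delta,\ \cF\big),
\]
where $\Delta$ is the set of rules (D1)--(D8) below and $\cF$ is the set of
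factors listed with them. Both are sets, so an item that is generated several
times is included once. The atoms outside $\sigma$ are called
\emph{auxiliary}.

\paragraph{Possible Atoms:}
For each random selection rule $r$ for $c$ and each $v\in\at{Range}(c)$,
\begin{equation}
\at{Poss}_r(c\is v)\ar\at{Body}_r,\ g_r(v),\ \no\at{Intervene}(c).\tag{D1}
\end{equation}

\paragraph{Assigned Probability:}
For each pr-atom $\at{pr}_r(c\is v\mid C)=p$,
\begin{align}
\at{PossWithAssPr}_{r,C}(c\is v)&\ar\at{Poss}_r(c\is v),\ C,\tag{D2}\\
\at{AssPr}_{r,C}(c\is v)&\ar c\is v,\ \at{PossWithAssPr}_{r,C}(c\is v),
  \tag{D3}\\
\at{PossWithAssPr}(c\is v)&\ar\at{PossWithAssPr}_{r,C}(c\is v).\tag{D4}
\end{align}
The factor is $(\at{AssPr}_{r,C}(c\is v),\,p)$.

\paragraph{Denominator of the Default Probability:}
For each random selection rule $r$ for $c$, each $v\in\at{Range}(c)$ and each
$m=1,\dots,|\at{Range}(c)|$,
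\begin{align}
\at{PossWithDefPr}(c\is v)\ar{}&\at{Poss}_r(c\is v),\
   \no\at{PossWithAssPr}(c\is v),\tag{D5}\\
\at{NumDefPr}(c,m)\ar{}&c\is v,\ \at{PossWithDefPr}(c\is v),\notag\\
  &m=\#\mathrm{count}\{y:\at{PossWithDefPr}(c\is y)\}.\tag{D6}
\end{align}
The factors are $(\at{NumDefPr}(c,m),\,1/m)$ for $m\ge2$.

\paragraph{Numerator of the Default Probability:}
For each random selection rule $r$ for $c$ whose pr-atoms are
$\at{pr}_r(c\is v_i\mid C_i)=p_i$, $i=1,\dots,n$, with $n\ge1$, and each
$v\in\at{Range}(c)$,
\begin{align}
\at{RemPr}(c,1-y)\ar{}&\at{Body}_r,\ c\is v,\ \at{PossWithDefPr}(c\is v),
  \notag\\
 &y=\#\mathrm{sum}\{p_i:\at{PossWithAssPr}_{r,C_i}(c\is v_i)\}_{i=1}^{n},
  \tag{D7}\\
\at{TotalDefPr}(c,x)\ar{}&\at{RemPr}(c,x)\qquad(x>0).\tag{D8}
\end{align}
The factors are $(\at{TotalDefPr}(c,x),\,x)$ for $x>0$ and
$(\at{RemPr}(c,x),\,0)$ for $x\le0$. Here $y$ ranges over the finitely many
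totals of the probabilities in a set of pr-atoms for $c$, and $x$ ranges over
the numbers $1-y$.

\begin{thm}[Theorem 3 of Lee and Yang]\label{thm:main}
Let $\Pi$ be a finite, consistent P-log program that satisfies Conditions 1
and 2, and let $L=\mathrm{plog2lpmln}(\Pi)$. There is a bijection $\phi$ from
the possible worlds $W$ with $\mu_\Pi(W)>0$ onto the probabilistic stable
models of $L$ such that
\begin{itemize}
\item $P_L(\phi(W))=\mu_\Pi(W)$ for each such $W$;
\item the inverse of $\phi$ is the restriction $I\mapsto I\cap\sigma$.
\end{itemize}
\end{thm}

The full proof is in Appendix~\ref{app:main}. In outline, $\Delta$ extends
each possible world $W$ to a unique stable model $\phi(W)$ of
$\tau(\Pi)\cup\Delta$, and the factors whose atoms lie in $\phi(W)$ multiply
to $\hat\mu_\Pi(W)$. If $N$ is the number of hard rules of $L$, this gives,
for every interpretation $I$,
\begin{equation}\label{eq:key}
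\lim_{\alpha\to\infty}e^{-N\alpha}\,\wt_L(I)=
\begin{cases}
\hat\mu_\Pi(W)&\text{if $I=\phi(W)$ for a possible world $W$},\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Every assertion of the theorem follows by normalizing \eqref{eq:key}.

\medskip\noindent\textbf{Example~\ref{ex:route} Continued}\ \
In each world, $\at{Rain}$ contributes $1/2$ through
$\at{NumDefPr}(\at{Rain},2)$. The contribution of $\at{Route}$ is as follows.
\[
\begin{array}{ccll}
\at{Rain}&\at{Route}&\text{true atoms that carry a factor}&\text{product}\\
\hline
\mathbf t,\mathbf f&1&\at{AssPr}(\at{Route}\is1)&1/2\\
\mathbf t&2&\at{AssPr}(\at{Route}\is2)&1/2\\
\mathbf t&3&\at{RemPr}(\at{Route},0)&0\\
\mathbf f&2,3&\at{NumDefPr}(\at{Route},2),\ \at{TotalDefPr}(\at{Route},1/2)&1/4
\end{array}
\]
The world of probability zero is handled in the same way as the other five.

\section{Conclusion}

Lee and Yang's translation adds nonrecursive definitions and factors to the
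logical part of a P-log program. The definitions preserve the possible worlds,
and the factors weight them. Its correctness therefore comes down to a
calculation for one attribute in one world. The two lemmas in the appendix do
not mention P-log, so they apply equally to other finite translations of this
shape.

\appendix

\section{Proof of Theorem~\ref{thm:wc}}\label{app:wc}

\begin{proof}
The reduct $(F\lor\neg F)^I$ is equivalent to $F^I$ if $I\models F$, and is a
tautology otherwise. So the stable models of $\mathrm{lpmln2wc}(L)$ are the
members of $\sm[L]$.

For $I\in\sm[L]$, let $h(I)$ be the number of hard rules true in $I$ and let
$s(I)$ be the total weight of the soft rules true in $I$. Then
$\wt_L(I)=e^{\alpha h(I)+s(I)}$. Let $h^*$ be the maximum of $h$ on $\sm[L]$.
Dividing all weights by $e^{\alpha h^*}$ shows that $P_L(I)$ is zero when
$h(I)<h^*$, and is a fixed positive multiple of $e^{s(I)}$ when $h(I)=h^*$.
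Hence $I$ maximizes $P_L$ iff it minimizes $(-h(I),-s(I))$ lexicographically
over $\sm[L]$. These two numbers are its total charges at levels $1$ and $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first lemma describes the effect of defining one new atom.

\begin{lemma}\label{lem:def}
Let $\Gamma'=\Gamma\cup\{q\ar B_1,\dots,q\ar B_k\}$, where $k\ge0$ and the
atom $q$ occurs neither in $\Gamma$ nor in any $B_i$. Let $I$ be an
interpretation and $X=I\setminus\{q\}$. Then $I$ is a stable model of
$\Gamma'$ iff $X$ is a stable model of $\Gamma$ and $q$ belongs to $I$ exactly
when $X$ satisfies some $B_i$.
\end{lemma}

\begin{proof}
We have $\Gamma^I=\Gamma^X$ and $B_i^I=B_i^X$, and $q$ occurs in none of these.

Suppose that $X$ satisfies no $B_i$. Then the reducts of the new rules are
tautologies. So $I$ is stable for $\Gamma'$ iff it is a minimal model of
$\Gamma^X$, that is, iff $q\notin I$ and $X$ is stable for $\Gamma$.

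Suppose that $X\models B_j$. Both sides of the claim imply $q\in I$ and
$X\models\Gamma$, so assume these. Then $I\models\Gamma'$, and only minimality
is in question. If $Y\subsetneq X$ satisfies $\Gamma^X$, then
$Y\cup\{q\}\subsetneq I$ satisfies $(\Gamma')^I$. Conversely, let
$J\subsetneq I$ satisfy $(\Gamma')^I$. Then $J\ne X$, since $X$ violates
$q\ar B_j^X$. So $J\setminus\{q\}$ is a proper subset of $X$ that satisfies
$\Gamma^X$.
\end{proof}

The second lemma says that factors multiply, whether or not they are zero.

\begin{lemma}\label{lem:fac}
Let $L=L(\Gamma,\cF)$ be finite, with $N$ hard rules. For every
interpretation $I$,
\[
\lim_{\alpha\to\infty}e^{-N\alpha}\,\wt_L(I)=
\begin{cases}
\prod_{(a,f)\in\cF,\ a\in I}f&\text{if $I$ is a stable model of $\Gamma$},\\
0&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
If $I$ violates a hard rule, then $\wt_L(I)=O(e^{(N-1)\alpha})$ and the limit
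is $0$. The right side is also $0$, because either $I\not\models\Gamma$ or $I$
contains the atom of a factor $(a,0)$.

Otherwise $\overline{L_I}$ consists of $\Gamma$ and some constraints that are
true in $I$. The reduct of such a constraint is the tautology $\bot\ar\bot$.
So $I\in\sm[L]$ iff $I$ is a stable model of $\Gamma$. In that case the hard
rules contribute $e^{N\alpha}$ to $\wt_L(I)$, no factor $(a,0)$ has $a\in I$,
and the soft rule $\ln f:\bot\ar\no a$ contributes $f$ exactly when $a\in I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The bijection.}
List the auxiliary atoms in the order in which their kinds appear as heads in
(D1)--(D8), in any order within a kind. The body of each rule mentions only
atoms of $\sigma$ and atoms listed before its head. Starting from $\tau(\Pi)$,
we can therefore add the rules for one atom at a time and apply
Lemma~\ref{lem:def} at each step. It follows that $I\mapsto I\cap\sigma$ is a
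bijection from the stable models of $\tau(\Pi)\cup\Delta$ onto the possible
worlds, and that its inverse $\phi$ has the following property:
\begin{equation}\label{eq:def}
\text{an auxiliary atom is in $\phi(W)$ iff one of its rules has a body true in
$\phi(W)$.}
\end{equation}

\smallskip\noindent\textbf{The factors.}
Fix a possible world $W$ and an attribute $c$. Let $f_c$ be the product of the
numbers $f$ over the factors $(a,f)$ for $c$ with $a\in\phi(W)$.

By \eqref{eq:def}, the heads of (D1), (D2), (D4) and (D5) are in $\phi(W)$
exactly when, respectively, $c\is v$ is possible due to $r$, the pr-atom is
applied, $v\in\AV_W(c)$, and $v\in\DV_W(c)$. Factors are attached only to heads
of the other four kinds. Of these, (D3) requires $c$ to take a value in
$\AV_W(c)$, while (D6), (D7) and hence (D8) require it to take a value in
$\DV_W(c)$. Since $c$ takes at most one value in $W$, there are three cases.

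\begin{itemize}
\item \emph{$c$ takes no value in $\AV_W(c)\cup\DV_W(c)$.} Then the product is
empty and $f_c=1$.

\item \emph{$c$ takes a value $v\in\AV_W(c)$.} By (D3), the only factor in the
product is that of the unique applied pr-atom for $c\is v$. So
$f_c=P(W,c\is v)$.

\item \emph{$c$ takes a value $v\in\DV_W(c)$.} By (D6), $\at{NumDefPr}(c,m)$
holds just for $m=|\DV_W(c)|$. This contributes $1/|\DV_W(c)|$, as an empty
product when $m=1$.

By Condition~1, exactly one random selection rule $r$ for $c$ has a true body.
Only its instances of (D7) can have true bodies, and all applied pr-atoms for
$c$ belong to it. If $r$ has pr-atoms, then $\at{RemPr}(c,x)$ holds just for
$x=1-s_W(c)$. This contributes $x$ through (D8) when $x>0$, and $0$ when
$x\le0$. If $r$ has no pr-atoms, then $s_W(c)=0$, and (D7) and (D8) contribute
the empty product $1$. Either way,
\[
f_c=\frac{\max(1-s_W(c),\,0)}{|\DV_W(c)|}=P(W,c\is v).
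\]
\end{itemize}
Thus $\prod_c f_c=\hat\mu_\Pi(W)$, and Lemma~\ref{lem:fac} with
$\Gamma=\tau(\Pi)\cup\Delta$ gives \eqref{eq:key}.

\smallskip\noindent\textbf{Normalization.}
Summing \eqref{eq:key} over the finitely many interpretations gives
$e^{-N\alpha}\sum_J\wt_L(J)\to Z$, and $Z>0$ by consistency. Dividing
\eqref{eq:key} by this limit, we get $P_L(\phi(W))=\mu_\Pi(W)$ for every
possible world $W$, and $P_L(I)=0$ for every $I$ outside the image of $\phi$.
So the probabilistic stable models of $L$ are exactly the sets $\phi(W)$ with
$\mu_\Pi(W)>0$, and the restriction of $\phi$ to these worlds is the required
bijection.
\end{proof}

\noindent\textbf{Remark.}
Lee and Yang's explicit description of $\phi$ differs from ours in one detail.
Read literally, their seventh clause puts $\at{RemPr}(c,1)$ into $\phi(W)$ even
when the random selection rule in force has no pr-atoms, as for $\at{Rain}$ in
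Example~\ref{ex:route}. No rule derives that atom, so the clause needs an
exception for this case. Their theorem is unaffected, and the question does not
arise when $\phi$ is obtained from the rules themselves.

\end{document}
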